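# How Many Steps Does *m*-Step Regret Need? Tight Bounds for Local Search in Uncertain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertain Markov Decision Process (MDP) can be described by $Q$ sampled models, and a common goal is one policy with small regret in all of them. Because this problem is intractable, Ahmed et al. (2017) proposed One Step Regret (OSR), a local search that changes the policy at one decision epoch at a time. They remarked that $m$ epochs could be changed instead. However, no quality guarantee appears to be known for the resulting local optima. We ask how large $m$ must be for every local optimum to be within $\varepsilon$ per epoch of the minimax regret, and we answer up to absolute constants. Let $\tau$ bound the span of the value functions, and let $K=\varepsilon^{-2}\ln(1+Q\varepsilon^2)$. With uncertain transitions, the answer is $\Theta(\tau K/\varepsilon)$. With known, positive transition probabilities it is $\Theta(\min\{Q,\tau K\})$, and $m=Q$ is exactly the point at which all local optima become global. Neither answer depends on the horizon or on the numbers of states and actions.

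## 1. Introduction

The rewards and transitions of an MDP are rarely known exactly. Ahmed, Varakantham, Lowalekar, Adulyasak, and Jaillet (2017) represent this uncertainty by a finite set of sampled MDPs and seek the Markov policy whose largest regret is smallest. The most successful method in their experiments is OSR, which re-optimizes one decision epoch at a time until no such change helps. They observe in passing that one can also define $m$-step optimal policies, at a higher computational cost.

This gives a hierarchy running from OSR, at $m=1$, to exact minimax regret, where $m$ equals the horizon $H$. At which level does local optimality begin to guarantee low regret?

There are two obstacles. First, a useful move must help all the worst samples at once, and these may need help at distant times. Second, a better policy may pay off only after it has been followed for a while. One might therefore expect that a fixed fraction of the horizon has to change. We show that this is not so, and we determine the cost of each obstacle. Our contributions are as follows:

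- **Uncertain transitions.** Changing $\Theta(\tau\varepsilon^{-3}\ln(1+Q\varepsilon^2))$ epochs is necessary and sufficient for a gap of at most $\varepsilon H$. The lower bound uses four states and two actions.
- **Known, positive transitions.** The threshold drops by a factor of order $1/\varepsilon$ and is capped at $Q$. This is also tight. Every $Q$-step optimal policy is globally optimal, while a $(Q-1)$-step optimal policy can be worse by any factor.
- **Deterministic policies.** The first guarantee also holds for a search over deterministic policies, measured against the best randomized policy. Moreover, determinism costs only $O(Q\tau)$ regret in total, however long the horizon.

Section 2 gives the model. Section 3 states the main result and three tools. Sections 4 and 5 prove the upper and lower bounds for uncertain transitions, and Section 6 treats known transitions. Sections 7 and 8 contain related work and conclusions.

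## 2. Background: Uncertain MDPs

An uncertain MDP has finite state and action sets, epochs $0,\dots,H-1$, a starting distribution $\alpha$, and $Q$ samples. Sample $q$ has transitions $\mathcal T_q^t(s,a,s')$ and rewards $\mathcal R_q^t(s,a)\in[0,1]$. A discount factor can be absorbed into the rewards.

A policy $\pi$ plays action $a$ in state $s$ at epoch $t$ with probability $\pi^t(s,a)$. In sample $q$, its value functions are $v_q^t(s,\pi)$ and $v_q^t(s,a,\pi)$, with $v_q^H=0$. Its expected value is $v_q(\pi)$, and $v(\pi)\in\mathbb R^Q$ collects these values. We write

$$reg_q(\pi)=\max_{\sigma}v_q(\sigma)-v_q(\pi),\qquad reg(\pi)=\max_q reg_q(\pi),\qquad reg^*=\min_\pi reg(\pi).$$

A *lottery* $p$ is a finitely supported distribution over policies, drawn once before execution. Its values $v_q(p)$ are averages, and $reg(p)$ is defined from them as above. Every randomized policy has the same values as a lottery over deterministic policies: draw the action of each state-epoch pair independently in advance.

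We also use the performance difference identity (Kakade & Langford, 2002). If $y_q^t$ is the state distribution of $\sigma$ at epoch $t$ in sample $q$, then

$$v_q(\sigma)-v_q(\pi)=\sum_t g_q^t,\qquad g_q^t=\sum_{s,a}y_q^t(s)\big[\sigma^t(s,a)-\pi^t(s,a)\big]v_q^t(s,a,\pi).\tag{1}$$

## 3. Preliminaries

**Definition 1** *A policy $\pi$ is $m$-step optimal if $reg(\pi')\ge reg(\pi)$ for every policy $\pi'$ that differs from $\pi$ in at most $m$ epochs.*

The epochs need not be consecutive, and the actions of all states may change in those epochs. The case $m=1$ is OSR optimality.

**Example 1** *Take one state and $H=Q\ge2$, and index epochs and samples modulo $Q$. At epoch $t$, action 1 pays $1$ in sample $t$, and action 0 pays a small $\delta>0$ in sample $t+1$. All other rewards are zero. If action 1 has probability $p_t$ at epoch $t$, then $reg_q=1-p_q+\delta p_{q-1}$.*

*Always playing 0 has regret $1$. A change in at most $Q-1$ epochs leaves some $q$ with $p_q=0<p_{q-1}$, so it strictly increases the regret. Yet always playing 1 has regret $\delta$.*

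Our bounds depend on how much the current state can matter for the future.

**Definition 2** *The span of $\pi$ is $\max_{q,t,s,s'}[v_q^t(s,\pi)-v_q^t(s',\pi)]$. An uncertain MDP is $\tau$-regular if every policy has span at most $\tau$ and all starting and transition probabilities are positive.*

Suppose that, in each sample and epoch, all transition rows dominate a common measure of mass $1/\tau$. Then the span at epoch $t$ is at most $1$ plus $(1-1/\tau)$ times the span at epoch $t+1$, so all spans are at most $\tau$. Our lower bounds satisfy this stronger *mixing condition*.

**Definition 3** *Let $m_T(Q,\tau,\varepsilon)$ be the least $m\ge1$ such that, in every $\tau$-regular uncertain MDP with at most $Q$ samples, every $m$-step optimal policy satisfies*

$$reg(\pi)\le reg^*+\varepsilon H.$$

*Define $m_R(Q,\tau,\varepsilon)$ in the same way over instances whose samples share one transition function.*

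The following is our main result.

**Proposition 1** *Let $Q,\tau\ge2$ be integers, $0<\varepsilon\le2^{-14}$, and $K=\varepsilon^{-2}\ln(1+Q\varepsilon^2)$. Then, with absolute implied constants,*

$$m_T(Q,\tau,\varepsilon)=\Theta\Big(\frac{\tau K}{\varepsilon}\Big),\qquad m_R(Q,\tau,\varepsilon)=\Theta\big(\min\{Q,\tau K\}\big).$$

**Proof.** The four bounds are Propositions 6, 8, 9 and 10. ■

For $Q\le\varepsilon^{-2}$, the two thresholds are $\Theta(Q\tau/\varepsilon)$ and $\Theta(Q)$. For very large $Q$, both grow only logarithmically in the number of samples.

### 3.1 Tools

Throughout, $B$, $C$ and $c$ are positive absolute constants. The values of $C$ and $c$ may change between uses. Let $\Delta(k)=\sqrt{\ln(2+Q/k)/k}$. We need three facts about $K$.

- **(K1)** We have $K\le Q$. If $Q\varepsilon^2\le1$, then $K\ge Q/2$.
- **(K2)** If $Q\varepsilon^2\ge1$ and $A\ge1$, then $k=\lceil2A^2K\rceil$ satisfies $A\Delta(k)\le\varepsilon$. Indeed $k\ge\varepsilon^{-2}$, so $\ln(2+Q/k)\le2\ln(1+Q\varepsilon^2)$.
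- **(K3)** If $A\ge1$ and $n\le K/(2A)$, then $An\,e^{A\varepsilon^2n}\le Q$. This follows from $\sqrt{1+y}\,\ln(1+y)\le y$ with $y=Q\varepsilon^2$.

A *schedule* over a finite label set $U$ is a right-continuous step function $\phi:[0,H)\to U$. Its jumps are called *switches*. The next three propositions are variants of known results, credited in Section 7.3 and proved in the appendices.

**Proposition 2** *Let $f_u:[0,H)\to\mathbb R^d$, for $u\in U$, be bounded and measurable, and let $p$ be a distribution on $U$. Some schedule $\phi$ with at most $3d$ switches satisfies*

$$\int_0^H f_{\phi(x)}(x)\,dx=\sum_up_u\int_0^H f_u(x)\,dx.$$

**Proposition 3** *Let $X_1,\dots,X_k$ be finitely supported random vectors in $[-1,1]^Q$. There are points $x_i$ in the support of $X_i$ with $\|\sum_i(x_i-\mathbb EX_i)\|_\infty\le Ck\Delta(k)$.*

**Proposition 4** *For $n\ge1$ and $0<\beta\le1/4$, there is a set $Z\subseteq\{-1,1\}^n$ with $|Z|\le Bn\,e^{B\beta^2n}$ whose convex hull contains $[-\beta,\beta]^n$.*

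## 4. Upper Bound for Uncertain Transitions

We improve a poor policy by splicing pieces of better policies into it. There are two steps:

1. Proposition 5 shows that each switch between policies costs $O(\tau)$.
2. Proposition 6 chooses the pieces so that all samples receive nearly the same fraction of their available improvement.

Positivity of the transitions is not used in this section.

For a policy $u$, let $f_u(x)\in[0,1]^Q$ list its expected rewards at epoch $\lfloor x\rfloor$ when it is run from epoch 0. Thus $\int_0^Hf_u=v(u)$. Given a schedule $\phi$ whose labels are policies, let $\pi_\phi$ use the decision rule of $\phi(t)$ at epoch $t$.

**Proposition 5** *If $\phi$ has at most $k$ switches and its labels have span at most $\tau$, then*

$$\Big\|v(\pi_\phi)-\int_0^Hf_{\phi(x)}(x)\,dx\Big\|_\infty\le k(2\tau+1).$$

**Proof.** Replacing $\phi(x)$ by $\phi(\lfloor x\rfloor)$ changes each coordinate of the integral by at most $k$ and adds no switches. It remains to bound the error by $2k\tau$ when all switches are at integers.

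Fix a sample and a maximal interval $[t_1,t_2)$ with label $u$. Let $v^t$ be the value function of $u$. Let $\mu^t$ and $x^t$ be the state distributions of $\pi_\phi$ and $u$. On this interval $\pi_\phi$ collects

$$\mu^{t_1}\cdot v^{t_1}-\mu^{t_2}\cdot v^{t_2}.$$

The integral over the interval is the same expression with $x$ in place of $\mu$. Now $|(\mu^t-x^t)\cdot v^t|\le\tau$, and this quantity vanishes at $t=0$ and $t=H$. Each switch is an endpoint of two intervals, which gives the bound. ■

**Proposition 6** *Let $\pi$ be $m$-step optimal, with $1\le m\le H$, and let $p$ be a lottery. Suppose that $\pi$ and the policies in $p$ have span at most $\tau$, where $\tau\ge1$. For every integer $k\ge1$,*

$$reg(\pi)-reg(p)\le CH\min\Big\{\frac{Q\tau}{m},\ \frac{k\tau}{m}+\Delta(k)\Big\}.\tag{2}$$

*If all these policies are deterministic, it suffices that $\pi$ be $m$-step optimal among deterministic policies. Moreover, $m_T=O(\tau K/\varepsilon)$.*

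**Proof.** Suppose that $\pi_\phi$ differs from $\pi$ in at most $m$ epochs and that, for some $\theta\in(0,1]$,

$$v_q(\pi_\phi)\ge(1-\theta)v_q(\pi)+\theta v_q(p)-E\qquad\forall q.$$

Then $reg(\pi)\le reg(\pi_\phi)\le(1-\theta)reg(\pi)+\theta\,reg(p)+E$. Hence

$$reg(\pi)-reg(p)\le E/\theta.\tag{3}$$

We construct two such schedules. Both give deterministic policies when their labels are deterministic. We use the fact that an interval of length $L$ contains at most $L+1$ epochs.

*First bound.* The gap is at most $H$, so we may assume $m\ge6Q+6$. Let $\theta=m/(2H)$. Give the label $\pi$ weight $1-\theta$, and give each policy $u$ of the lottery a separate label with weight $\theta p_u$. Append a coordinate to each $f_u$, equal to $0$ for the label $\pi$ and to $1$ for the others.

Proposition 2 yields a schedule with at most $3Q+3$ switches whose integral in the first $Q$ coordinates is $(1-\theta)v(\pi)+\theta v(p)$. By the extra coordinate, the schedule is away from $\pi$ for total time $m/2$. This time consists of at most $3Q+3$ intervals, so at most $m$ epochs change. Proposition 5 gives $E=(3Q+3)(2\tau+1)$, and (3) gives the first bound.

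*Second bound.* We may assume $k\le m/2$, since otherwise the bound is trivial. Let $N=\lceil2H/m\rceil\le3H/m$. Divide $[0,H)$ into $k$ equal segments, and each segment into $N$ windows of length $L=H/(kN)$. For a uniformly random window $I$ of segment $i$ and an independent $u\sim p$, let

$$X_i=\frac1L\int_I(f_u-f_\pi).$$

Then $L\sum_i\mathbb EX_i=(v(p)-v(\pi))/N$. Proposition 3 selects one window and one policy in each segment. Follow the selected policies on these windows, and $\pi$ elsewhere. This changes at most $kL+k\le m$ epochs and uses at most $2k$ switches. So (3) applies with

$$\theta=1/N,\qquad E=CLk\Delta(k)+2k(2\tau+1),$$

which gives the second bound.

*The threshold.* Let $p$ be a minimax regret policy. If $Q\varepsilon^2\le1$, use the first bound and (K1). Otherwise use the second bound and (K2). In both cases some $m=O(\tau K/\varepsilon)$ makes the gap at most $\varepsilon H$. If this $m$ exceeds $H$, then $m$-step optimality is already global optimality. ■

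Splicing also compares the deterministic and randomized problems, which Ahmed et al. formulate separately.

**Corollary 1** *If all deterministic policies have span at most $\tau$, some deterministic policy has regret at most $reg^*+3Q(2\tau+1)$.*

**Proof.** Write an optimal policy as a lottery over deterministic policies. Apply Proposition 2 with $d=Q$, and then Proposition 5. ■

## 5. Lower Bound for Uncertain Transitions

We first reduce the task to finding, for each set of $m$ epochs, a prior over the samples under which no change to those epochs helps. We then build an instance with such priors. From now on, $\eta=20\varepsilon$.

### 5.1 From Priors to Local Optima

Our instances have actions $\{0,1\}$, and $\pi$ always plays 0. At some state-epoch pairs the two actions are identical. We call these pairs *passive*, and we identify policies that differ only there.

**Proposition 7** *Consider an instance with horizon $H_0$ that satisfies the mixing condition. Suppose that its samples come in pairs $(z,0),(z,1)$, and that:*

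1. *The members of each pair differ by a permutation of the states that preserves $\alpha$.*
2. *For every set $W$ of at most $m$ epochs, there is a prior with equal weights within each pair and the following property. Every deterministic $\pi'\ne\pi$ that agrees with $\pi$ outside $W$ has strictly smaller prior-weighted value than $\pi$.*
3. *Some policy $\sigma$ has $v_q(\sigma)>v_q(\pi)+3\varepsilon H_0$ for all $q$.*

*Then some $\tau$-regular instance, with the same states, actions and number of samples, has an $m$-step optimal policy with regret above $reg^*+\varepsilon H$. If the original samples share their transitions, so do the new ones.*

**Proof.** Mix $\alpha$ and every transition row with the uniform distribution, giving the latter a small positive weight. This preserves the mixing condition, the passive pairs and Condition 1. Conditions 2 and 3 are finitely many strict inequalities, so they persist too.

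By Condition 1, $\pi$ has the same regret $r_z\in[0,H_0]$ in both members of pair $z$. Let

$$c_z=\frac{\max_{z'}r_{z'}-r_z}{2H_0}\in[0,1/2].$$

Append $2H_0$ epochs, so that $H=3H_0$. In each new epoch the state is drawn uniformly, and action $a$ pays $\frac12+c_z(-1)^{a+b+t}$ in sample $(z,b)$. Extend $\pi$ and $\sigma$ by action 0. The new epochs add $2H_0c_z$ to the regret of $\pi$, so its regret is now the same in all samples.

Under a prior with equal weights within pairs, the new epochs contribute the same weighted value to every policy. A randomized policy $\pi'$ that agrees with $\pi$ outside $W$ is a lottery over deterministic policies that do so. Hence the prior $\lambda$ of Condition 2, for the original epochs in $W$, gives

$$reg(\pi')\ge\sum_q\lambda_q\,reg_q(\pi')\ge\sum_q\lambda_q\,reg_q(\pi)=reg(\pi).$$

So $\pi$ is $m$-step optimal. Condition 3 gives $reg(\sigma)<reg(\pi)-\varepsilon H$. ■

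### 5.2 An Instance with Four States

In the instance below, an improving move must use $\Omega(K)$ different blocks of time. Using a block costs $\Omega(\tau)$, and it takes $\Omega(\tau/\varepsilon)$ epochs to recover that cost.

**Proposition 8** *We have $m_T=\Omega(\tau K/\varepsilon)$, even with four states and two actions.*

**Proof.** *Bonus vectors.* Let $n=\max\{1,\lfloor cK\rfloor\}$ for a small constant $c$. If $n\ge2$, Proposition 4 and (K3) give a set $Z\subseteq\{-1,1\}^n$ with $2|Z|\le Q$ whose convex hull contains $[-16\eta,16\eta]^n$. If $n=1$, let $Z=\{0\}$. Writing $\bar z$ for the mean of the coordinates of $z$, define

$$g_{z,j}=\eta+(z_j-\bar z)/8.$$

Then $|g_{z,j}|\le1/3$ and $\sum_jg_{z,j}=\eta n$.

For $J\subseteq\{1,\dots,n\}$ with $|J|\le n/2$, choose a distribution $\lambda^J$ on $Z$ with mean $-16\eta\mathbf 1_J$. The average of $g_z$ under $\lambda^J$ is $\bar g=\eta-2\eta\mathbf 1_J+2\eta|J|/n$. Therefore

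$$\bar g_j\le0\quad(j\in J),\qquad \bar g_j\le2\eta\quad(j\notin J).\tag{4}$$

*Epochs.* Let $m=\lfloor\tau n/(256\eta)\rfloor$ and $L=m+\tau$. Epoch 0 is followed by $n$ blocks of $L$ epochs, and each block is followed by a buffer of $L$ epochs. Thus $H_0=2nL+1\le3nL$.

*Transitions.* The states are $o,0,1,\bot$, and the process starts in $o$. The samples are $(z,b)$ with $z\in Z$ and $b\in\{0,1\}$. Each transition is a *reset* to $o$ with probability $\rho=1/\tau$. Otherwise, with $\oplus$ denoting addition modulo 2:

- From $o$, action $a$ leads to state $a\oplus b$.
- From $s\in\{0,1\}$, action $s\oplus b$ stays in $s$, and the other action leads to $\bot$.
- From $\bot$, the process stays in $\bot$.

To avoid $\bot$, the agent must repeat the action that it took at the last reset.

*Rewards.* The reward is $0$ in $\bot$ and $1/2$ elsewhere, with two adjustments. Action 1 in state 0 or 1 during block $j$ earns a bonus $g_{z,j}$. Action 1 outside $\bot$ is charged a small $\delta>0$. State $\bot$ is passive. States 0 and 1 are made passive at epoch 0, where both actions behave as action 0.

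The resets give the mixing condition. Exchanging states 0 and 1 gives Condition 1 of Proposition 7. The policy $\sigma$ that always plays 1 never enters $\bot$. For small $\delta$, it gains

$$(1-\rho)L\eta n-\delta H_0>9\varepsilon nL\ge3\varepsilon H_0$$

over $\pi$ in every sample. This is Condition 3.

*Condition 2.* Fix $W$ with $|W|\le m$, and let $m_j$ count its epochs in block $j$. The set $J=\{j:m_j>\tau/(128\eta)\}$ has at most $n/2$ elements. Take the prior with $z\sim\lambda^J$ and $b$ uniform and independent.

Let $\pi'\ne\pi$ be deterministic and agree with $\pi$ outside $W$. Under the prior, let $\ell_j\le m_j$ be the expected number of bonuses that $\pi'$ collects in block $j$. Let $D$ be its expected time in $\bot$, and $P$ its expected number of charges. The dynamics do not depend on $z$, so its weighted gain over $\pi$ is

$$\sum_j\ell_j\bar g_j-D/2-\delta P.\tag{5}$$

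Under $\pi$, every non-passive pair is reached with positive probability for some $b$. Considering the first epoch at which $\pi'$ differs from $\pi$, we get $P>0$. By (4), $\ell_j\bar g_j\le\tau/64$ for every $j$. So (5) is negative once we prove the following claim: *if $\ell_j>0$, then block $j$ and its buffer contribute at least $\tau/32$ to $D$.*

Call the pair of actions that $\pi'$ assigns to states $0,1$ at an epoch its *rule*. If $\ell_j>0$, the rule differs from $(0,0)$ at some epoch $t_0$ of block $j$. Let $t+1$ be the first later epoch with rule $(0,0)$. Since $|W|\le m$, we have $t+1\le t_0+m$.

Run the processes for $b=0$ and $b=1$ with the same reset times. Suppose that no reset leads into any of the epochs $t,\dots,t+i$, where $i\ge2$. We show that at least one run is in $\bot$ at epoch $t+i$.

If neither run is in $\bot$ at epoch $t$, they occupy opposite states in $\{0,1\}$, and both must repeat the same action $a$. If both also survive epoch $t$, its rule is $(a,a)$. That rule is not $(0,0)$, so $a=1$. The rule $(0,0)$ at epoch $t+1$ then sends both runs to $\bot$. In every case some run has entered $\bot$ by epoch $t+2$, and it stays there until the next reset.

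The epochs $t+2,\dots,t+\tau+1$ lie in block $j$ or its buffer. Their contribution to $D$ is at least

$$\frac12\sum_{i=2}^{\tau+1}(1-\rho)^{i+1}=\frac\tau2(1-\rho)^3\big(1-(1-\rho)^\tau\big)\ge\frac\tau{32}.$$

This proves the claim. Proposition 7 now gives $m_T>m=\Omega(\tau K/\varepsilon)$. ■

## 6. Known Transitions

When the samples share their transitions, a policy has the same state distribution in all of them. One reweighting of the states then lets a small change imitate a better policy in every sample at once. This removes the switching cost that drove Section 5.

### 6.1 Upper Bound

**Proposition 9** *Suppose that the samples share one transition function and that all starting and transition probabilities are positive. Then every $Q$-step optimal policy has regret $reg^*$. Moreover, $m_R=O(\min\{Q,\tau K\})$.*

**Proof.** Let $\sigma$ be optimal, and suppose $G=reg(\pi)-reg^*>0$. Call $q$ *active* if $reg_q(\pi)=reg(\pi)$. Let $x^t>0$ and $y^t$ be the state distributions of $\pi$ and $\sigma$. The vectors $g^t\in\mathbb R^Q$ of (1) satisfy $\sum_tg_q^t\ge G$ for active $q$.

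For weights $w_t\ge0$ and small $\delta>0$, the formula

$$\pi_\delta^t(s,a)=\pi^t(s,a)+\delta w_t\frac{y^t(s)}{x^t(s)}\big[\sigma^t(s,a)-\pi^t(s,a)\big]$$

defines a policy. Its state distributions are $x^t+O(\delta)$. Applying (1) to it gives

$$v(\pi_\delta)=v(\pi)+\delta\sum_tw_tg^t+O(\delta^2).$$

Inactive samples have regret strictly below $reg(\pi)$. So $\pi$ is not $m$-step optimal if some $w$ with at most $m$ nonzero entries makes $\sum_tw_tg^t$ positive in all active coordinates.

By Carathéodory's theorem for cones, $\sum_tg^t$ is a nonnegative combination of at most $Q$ of the vectors $g^t$. This proves the first assertion and gives $m_R\le Q$.

By (K1), it remains to show $m_R=O(\tau K)$ when $Q\varepsilon^2\ge1$. Suppose $G>\varepsilon H$. We may assume $H\ge\tau$, since otherwise $m=\tau$ suffices. With $v_q^t$ the value function of $\pi$,

$$g_q^t=f_{\sigma,q}(t)-f_{\pi,q}(t)+(y^{t+1}-x^{t+1})\cdot v_q^{t+1}-(y^t-x^t)\cdot v_q^t.$$

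Divide the epochs into at most $2H/\tau$ intervals of length at most $\tau$. By telescoping, the sum of $g^t$ over each interval lies in $[-3\tau,3\tau]^Q$.

Let $X$ be this sum for a uniformly random interval, divided by $3\tau$. Its mean exceeds $\varepsilon/6$ in every active coordinate. By Proposition 3 and (K2), there are $O(K)$ intervals, possibly repeated, whose total is positive in all active coordinates. Their multiplicities give a suitable $w$ with $O(\tau K)$ nonzero entries. ■

Example 1 shows that $Q$ cannot be replaced by $Q-1$ in the first assertion.

### 6.2 Lower Bound

To obtain the factor $\tau$, we must defeat moves on every time scale between $1$ and $\tau$. We use a separate family of samples for each dyadic scale.

**Proposition 10** *We have $m_R=\Omega(\min\{Q,\tau K\})$.*

**Proof.** Since $m_R\ge1$, we may assume that $Q$ exceeds a large constant. Let $n_0=\max\{1,\lfloor cK\rfloor\}$ with $c$ small, so that $n_0\le Q/(24B)$. Let $L=2^k$ be the largest power of two not exceeding $\min\{\tau,Q/(24Bn_0)\}$. Put

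$$n=n_0L=\Omega(\min\{Q,\tau K\}),\qquad H_0=n+L,\qquad\rho=1/L.$$

*The MDP.* The states are $o,e_0,\dots,e_{n-1}$, and the process starts in $o$. Only the pairs $(o,t)$ with $t<n$ are non-passive. A sample is specified by numbers $r_t,h_t\in[-\frac12,\frac12]$.

- At $(o,t)$ with $t<n$, action 1 pays $\frac12+r_t$ and stays in $o$.
- At the same pair, action 0 pays $\frac12+h_t$. It moves to $e_t$ with probability $1-\rho$, and otherwise stays in $o$.
- State $e_t$ always pays $\frac12+h_t$. It returns to $o$ with probability $\rho$, and otherwise stays in $e_t$.
- At epochs $t\ge n$, state $o$ pays $\frac12$ and is absorbing.

The mixing condition holds because $\rho\ge1/\tau$.

Let $u_t=v^t(o,\pi)-(H_0-t)/2$ for $t<n$, and $u_t=0$ for $t\ge n$. For $t<n$,

$$u_t=h_t\sum_{i=0}^{H_0-t-1}(1-\rho)^i+\sum_{i\ge1}\rho(1-\rho)^{i-1}u_{t+i}.$$

The coefficient of $h_t$ is at least $L/2$. Hence any sequence $u$ with $|u_t|\le L/8$ that vanishes from epoch $n$ on is realized by admissible values $h_t$.

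Put $g_t=r_t+u_{t+1}-u_t$. By (1), every policy $\pi'$ satisfies

$$v(\pi')-v(\pi)=\sum_{t<n}\Pr\nolimits_{\pi'}[s_t=o,\ a_t=1]\;g_t.\tag{6}$$

*The samples.* Divide the first $n$ epochs into $n_0$ blocks of length $L$. For $0\le i\le k$, let $\beta_i=128\eta\,2^{-3i/4}\le1/4$.

For level 0, take $Z_0$ from Proposition 4 with dimension $n_0$ and radius $\beta_0$. For each $z\in Z_0$, let $g$ equal $\eta+(z_j-\bar z)/8$ on block $j$. This is realized by $r=g$ and $u=0$.

For level $i\ge1$, divide the blocks into a total of $n_02^{i-1}$ intervals $I$ of length $2L/2^i$. Let $\psi_I$ be $+1$ on the first half of $I$, $-1$ on the second half, and $0$ elsewhere. Take $Z_i$ from Proposition 4 with one coordinate per interval and radius $\beta_i$. For each $z\in Z_i$, let

$$g=\eta+\frac{2^i}{8}\sum_Iz_I\psi_I.$$

The partial sums of $g-\eta$ have absolute value at most $L/8$ and end at zero. So $g$ is realized by taking $r=\eta$ and letting $u$ be these partial sums.

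Include each sample twice, which gives Condition 1 of Proposition 7. Every $g$ has sum $\eta n>3\varepsilon H_0$. By (6), the policy that always plays 1 gives Condition 3.

*Condition 2.* Later epochs are passive, so consider $W\subseteq\{0,\dots,n-1\}$ with $|W|<n/2$. The Haar expansion writes $\mathbf 1_W$ as the sum of its blockwise average and of terms $a_I\psi_I$. Let $a^{(0)}$ list the block averages, and let $a^{(i)}$ list the coefficients of level $i$. All these numbers lie in $[-1,1]$.

Give level $i$ total prior weight $2^{-i/4}/8$, distributed so that $z$ has mean $-\beta_ia^{(i)}$. These weights sum to less than one. Put the remainder on a distribution over $Z_0$ with mean zero. Since $(2^{-i/4}/8)(2^i/8)\beta_i=2\eta$, the prior average of $g$ is

$$\eta-2\eta\big(\mathbf 1_W-|W|/n\big).$$

This is negative on $W$. Every policy is in state $o$ with positive probability at every epoch, so (6) gives Condition 2 for every $m<n/2$.

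*Counting the samples.* Let $x=B(128\eta)^2n_0$. The number of samples is at most

$$2\sum_{i=0}^kBn_02^i\exp(x2^{-i/2})\le12Bn+4Bn_0e^{2x}.$$

The first term on the right covers the indices with $2^{i/2}\ge x$. For the other indices, we used $\sum2^i\le2x^2\le2e^x$.

The first term is at most $Q/2$ by the choice of $L$. The second is at most $Q/2$ by (K3) if $n_0\ge2$, and because $Q$ is large if $n_0=1$. Proposition 7 gives $m_R\ge n/2$. ■

## 7. Related Work

Three threads of research are relevant: planning with several models, local search in MDPs, and rounding of convex combinations.

### 7.1 Planning with Several Models

The model, OSR and the suggestion of $m$-step optimality are due to Ahmed et al. (2017). They prove that their search terminates, but do not bound its distance from the optimum. Rigter, Lacerda, and Hawes (2021) approach minimax regret by dynamic programming over multi-step options, which is a different use of several steps.

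Optimizing a Markov policy over several models is NP-hard for weighted value (Steimle, Kaufman, & Denton, 2021) and $\exists\mathbb R$-complete for worst-case value (Bovy, Probine, Suilen, Topcu, & Jansen, 2026). Those results concern the cost of finding a global optimum, whereas ours concern the quality of local optima.

### 7.2 Local Search in MDPs

For a single MDP, local optimality gives global guarantees under state coverage assumptions (Kakade & Langford, 2002; Scherrer & Geist, 2014). The reweighting in Proposition 9 comes from this line of work.

The closest result for several models is that of Su and Petrik (2023). Their coordinate ascent over epochs improves a weighted value monotonically and terminates. They note that reaching a global optimum may require simultaneous changes. To our knowledge, the number of epochs that must change together has not been bounded before for minimax regret.

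Song and Xu (2020) bound the loss from concatenating policies in one MDP independently of the horizon. Proposition 5 is an estimate of the same kind.

### 7.3 Rounding Convex Combinations

For two labels, Proposition 2 is essentially the theorem of Stromquist and Woodall (1985), whose halving argument we reuse. Grandoni, Ravi, Singh, and Zenklusen (2014) used that theorem to patch matchings under several budgets, which anticipates our splicing of policies. Crew, Narayanan, and Spirkl (2019) obtain linearly many cuts for cake division with unequal shares. The first step of Appendix A is in the spirit of Dobbins (2015).

Proposition 3 follows the halving method of Lovász, Spencer, and Vesztergombi (1986), as used for sparse convex combinations by Reis and Rothvoss (2022). The rate $\Delta(k)$ also appears in the sparsification of voting classifiers (Grønlund, Larsen, & Mathiasen, 2019). Proposition 4 is a weak form of known inclusions for random polytopes (Litvak, Pajor, Rudelson, & Tomczak-Jaegermann, 2005).

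## 8. Conclusions

We have determined, up to absolute constants, how many epochs a regret-based local search must be able to change. Balancing the samples takes about $K$ separate intervals of time. With uncertain transitions, each interval must last about $\tau/\varepsilon$ epochs. With known, positive transitions, intervals of length $\tau$ suffice, and $Q$ single epochs already give exact optimality.

These are worst-case statements about solution quality. They do not bound the time needed to find an improving move, and we have not optimized the constants. They do show that the good empirical performance of OSR cannot be explained by fast mixing and small state spaces alone.

## Appendix A. Proof of Proposition 2

Let $y=\sum_up_u\int_0^Hf_u$. We first obtain $y$ from $d$ intervals that each mix at most two labels. We then remove the mixing.

**Step 1: two labels per interval.** This is immediate if $|U|\le2$, so assume $|U|\ge3$. Let $\Sigma$ be the simplex of vectors $\ell\in\mathbb R^d_{\ge0}$ with sum $H$. Each $\ell$ defines consecutive intervals $I_1,\dots,I_d$ of these lengths. The vectors $F_{j,u}(\ell)=\int_{I_j}f_u$ are Lipschitz in $\ell$. For a tuple $w=(w_1,\dots,w_d)$ of distributions on $U$, write

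$$F(\ell)w=\sum_{j,u}w_{j,u}F_{j,u}(\ell).$$

The tuple $(p,\dots,p)$ gives $y$ for every $\ell$.

Choose distinct reals $\kappa_{j,u}$ such that, for every $\lambda\in\mathbb R^d$ and $\ell\in\Sigma$, at least one of the sets

$$U_j(\lambda,\ell)=\arg\max_u\big[\kappa_{j,u}+\lambda\cdot F_{j,u}(\ell)\big]$$

has at most two elements. Almost every choice works. Indeed, a three-way tie for every $j$ expresses $2d$ linearly independent differences of the $\kappa_{j,u}$ as a locally Lipschitz function of the $2d-1$ parameters $(\lambda,\ell)$. The image of such a function is a null set, and there are finitely many choices of the tied labels. Note also that $|U_j|=1$ when $\ell_j=0$.

For $M>0$ and $0<\nu\le1$, let $w(\ell)$ be the maximizer of

$$\kappa\cdot w-M\|F(\ell)w-y\|_2^2-\nu\|w\|_2^2.$$

By strict concavity it is unique, and hence continuous in $\ell$. Let $\Gamma_j$ be the closed set of those $\ell$ for which the third largest entry of $w_j(\ell)$ is at most $1/M$.

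When $\nu=0$, first-order optimality shows that every maximizer has $w_j$ supported on $U_j(\lambda,\ell)$, where $\lambda=-2M(F(\ell)w-y)$. Along any convergent sequence of pairs $(\ell,w(\ell))$ with $\nu\to0$, the limit is a maximizer for $\nu=0$. So by compactness, for fixed $M$ and small enough $\nu$, the sets $\Gamma_j$ cover $\Sigma$, and $\Gamma_j$ contains the facet $\{\ell_j=0\}$.

These sets have a common point. Otherwise, rescale the vector $(\operatorname{dist}(\ell,\Gamma_j))_j$ to have sum $H$. This defines a continuous map from $\Sigma$ to its boundary that sends each face into itself. But a continuous face-preserving self-map of a simplex is onto, by a standard consequence of Brouwer's theorem.

At a common point, comparison with $(p,\dots,p)$ gives

$$M\|F(\ell)w(\ell)-y\|_2^2\le2d\|\kappa\|_\infty+d.$$

Let $M\to\infty$ and pass to a convergent subsequence. We obtain $\ell$ and $w$ with $F(\ell)w=y$, where every $w_j$ is supported on at most two labels.

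**Step 2: removing the mixing.** Write $\Phi(\phi)=\int_0^Hf_{\phi(x)}(x)\,dx$. Expand the weight of the first label on each $I_j$ in binary. Let $\phi_i$ use that label on $I_j$ when the $i$-th digit is 1, and the other label otherwise. Each $\phi_i$ has fewer than $d$ switches, and

$$y=\sum_{i\ge1}2^{-i}\Phi(\phi_i).$$

Let $Y$ be the compact set of values of $\Phi$ on schedules with at most $3d$ switches, and let $\phi$ be such a schedule. The theorem of Hobby and Rice (1965) states that, for $d$ integrable functions on an interval, some $\pm1$-valued step function with at most $d$ jumps is orthogonal to all of them. Apply it to the coordinates of $f_{\phi_i(x)}(x)-f_{\phi(x)}(x)$.

Form one schedule that follows $\phi_i$ where the sign is positive and $\phi$ elsewhere, and a second with the roles reversed. Both have value $(\Phi(\phi_i)+\Phi(\phi))/2$. Together they have at most $2d+d+3d$ switches, so one of them has at most $3d$.

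Thus $Y$ is closed under averaging with each $\Phi(\phi_i)$. Starting from any $y'\in Y$ and averaging for $i=n,n-1,\dots,1$ gives

$$\sum_{i\le n}2^{-i}\Phi(\phi_i)+2^{-n}y'\in Y.$$

Letting $n\to\infty$ gives $y\in Y$. ■

## Appendix B. Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Spencer (1985) proved that any $N$ vectors in $[-1,1]^Q$ have a signed sum with maximum norm at most $CN\Delta(N)$.

There are finitely many possible selections. By approximating the probabilities, we may therefore assume that each $X_i$ is uniform on a list of $2^j$ entries, with repetitions allowed.

Pair the entries within each list, and apply Spencer's theorem to the $k2^{j-1}$ half-differences. Keep one member of each pair according to its sign. The sum of the list means changes by at most

$$Ck\Delta(k2^{j-1})\le C2^{(1-j)/2}k\Delta(k).$$

Repeat until each list has one entry. The errors are bounded by a geometric series. ■

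**Proof of Proposition 4.** Divide the coordinates into $r\le1+8\beta^2n$ groups, each of size at most $1/(4\beta^2)$. Let $z$ be uniform on $\{-1,1\}^n$, and fix $w\in\mathbb R^n$.

For a group $\Gamma$, the sum $S=\sum_{j\in\Gamma}z_jw_j$ is symmetric and satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,

$$S\ge\tfrac12\|w_\Gamma\|_2\ge\beta\|w_\Gamma\|_1.$$

The groups are independent. So the halfspace $\{z:z\cdot w\ge\beta\|w\|_1\}$ has probability at least $\zeta=(3/32)^r$.

Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By the epsilon-net theorem (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989), some set $Z$ of $O((n/\zeta)\ln(1/\zeta))$ sign vectors meets every halfspace of probability at least $\zeta$. Its size is at most $Bn\,e^{B\beta^2n}$ for a suitable $B\ge1$.

For every $w$, we now have $\max_{z\in Z}z\cdot w\ge\beta\|w\|_1$. By separation, the convex hull of $Z$ contains $[-\beta,\beta]^n$. ■

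## References

Ahmed, A., Varakantham, P., Lowalekar, M., Adulyasak, Y., & Jaillet, P. (2017). Sampling based approaches for minimizing regret in uncertain Markov decision processes (MDPs). *Journal of Artificial Intelligence Research*, *59*, 229–264.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, *36*(4).

Bovy, E. M., Probine, C., Suilen, M., Topcu, U., & Jansen, N. (2026). On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010.

Crew, L., Narayanan, B., & Spirkl, S. (2019). Disproportionate division. arXiv:1909.07141.

Dobbins, M. G. (2015). A point in a *nd*-polytope is the barycenter of *n* points in its *d*-faces. *Inventiones Mathematicae*, *199*.

Grandoni, F., Ravi, R., Singh, M., & Zenklusen, R. (2014). New approaches to multi-objective optimization. *Mathematical Programming*, *146*.

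Grønlund, A., Larsen, K. G., & Mathiasen, A. (2019). Optimal minimal margin maximization with boosting. In *International Conference on Machine Learning (ICML)*.

Hobby, C. R., & Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, *16*.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning (ICML)*.

Litvak, A. E., Pajor, A., Rudelson, M., & Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, *195*.

Lovász, L., Spencer, J., & Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, *7*.

Reis, V., & Rothvoss, T. (2022). Approximate Carathéodory bounds via discrepancy theory. arXiv preprint.

Rigter, M., Lacerda, B., & Hawes, N. (2021). Minimax regret optimisation for robust planning in uncertain Markov decision processes. In *AAAI Conference on Artificial Intelligence*.

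Scherrer, B., & Geist, M. (2014). Local policy search in a convex space and conservative policy iteration as boosted policy search. In *ECML PKDD*.

Song, R., & Xu, K. (2020). Temporal concatenation for Markov decision processes. arXiv:2004.11555.

Spencer, J. (1985). Six standard deviations suffice. *Transactions of the American Mathematical Society*, *289*.

Steimle, L. N., Kaufman, D. L., & Denton, B. T. (2021). Multi-model Markov decision processes. *IISE Transactions*, *53*(10).

Stromquist, W., & Woodall, D. R. (1985). Sets on which several measures agree. *Journal of Mathematical Analysis and Applications*, *108*, 241–248.

Su, X., & Petrik, M. (2023). Solving multi-model MDPs by coordinate ascent and dynamic programming. In *Uncertainty in Artificial Intelligence (UAI)*.
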